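# FUSION IN SENSOR NETWORKS: WHICH SOFT DECISIONS CONVERGE ON EVERY TOPOLOGY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sensors fuse Gaussian soft decisions by belief propagation, convergence of the means is governed by the spectral radius of a matrix $T$ that depends on the whole network. We ask what a sensor can guarantee before it knows which network it will join. We study synchronous belief propagation with scalar targets, independent standard normal priors, and linear Gaussian measurements. To each soft-decision covariance $\Sigma$ we attach a gain $\gamma(\Sigma)$, the largest Jacobi spectral radius among the information matrices of its marginals. Consider all networks assembled from a given library of covariances, with repetition allowed and no limit on the number of sensors per target. We prove that the supremum of $\rho(T)$ over these networks equals the supremum of $\gamma$ over the library. The means converge on all of them if and only if every member has $\gamma\le1$. This condition holds whenever the Jacobi matrix of the sensor's own information matrix has spectral radius at most $1/2$, and no larger constant works for sensors of all sizes. Deciding the exact condition is co-NP-complete.

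## 1. INTRODUCTION

A sensor is usually designed before the network in which it will operate, and networks change as sensors are added or lost. A convergence guarantee that belongs to the sensor is therefore more durable than one that belongs to a particular network. This paper determines exactly which Gaussian soft decisions carry such a guarantee.

We use the model of Liu and Moura [1]. Each sensor reports the posterior density of the targets that it sees, called its soft decision. Belief propagation on the graph of sensors and targets then fuses these reports. Liu and Moura show that the message variances converge under an assumption on the covariances. They also show that the means converge to the true means when a block matrix $T$ has spectral radius $\rho(T)<1$. To form $T$, one must know the topology and first run the variance iteration on it. We ask the following question: *for which soft decisions does $\rho(T)<1$ hold on every topology?*

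In [2], Rusmevichientong and Van Roy identify covariance structures that give convergence for two fully connected sensors. For general graphs, the standard guarantees are diagonal dominance [3] and walk-summability [4], both stated for pairwise factors. The closest result to ours is that of Moallemi and Van Roy [5, Theorem 2(ii)]. It gives convergence on any topology when the factors, of any size, are each scaled diagonally dominant with common weights. It also covers convex non-quadratic factors and asynchronous updates, which we do not treat.

In [6], Du, Ma, Wu, Kar, and Moura prove that the spectral condition is necessary and sufficient on a given network, also for vector targets. They show that it always holds on the union of a forest and a single loop. A distributed test for pairwise models appears in [7], and large factors under asynchronous schedules are studied in [8].

These results either concern the assembled network or give only a sufficient condition on its factors. Moreover, diagonal dominance forces the average normalized coupling in a sensor of $d$ targets to be $O(1/d)$. We give a condition on a single sensor that is both necessary and sufficient, together with the exact worst-case value of $\rho(T)$. Our condition admits sensors in which all couplings have order $1/\sqrt d$. To our knowledge, no such characterization was available.

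In Section 2, Theorem 1 expresses the behavior of a sensor at the variance fixed point as an average of its own marginals. The network affects only the weights in this average. In Section 3, Theorem 2 uses this to answer the question. In Section 4, Theorem 3 gives a sharp test that needs a single eigenvalue computation, and Theorem 4 shows that the exact test is hard for large sensors.

## 2. MESSAGE VARIANCES AND THE MARGINALS OF A SOFT DECISION

The targets $x_j$ are scalars with independent standard normal priors. Sensor $f_i$ sees the targets in a set $V_i$, and target $x_j$ is seen by $n_j\ge1$ sensors. We call $x_j$ *shared* if $n_j\ge2$. The soft decision of $f_i$ is $p_i^*=\mathcal N(\mu_i,\Sigma_i)$, and its *information matrix* is $J_i=\Sigma_i^{-1}-I$. The measurements are independent given the targets. Padding with zeros, the true means $\hat x$ therefore solve

$$\Big(I+\sum_iJ_i\Big)\hat x=\sum_i\Sigma_i^{-1}\mu_i. \tag{1}$$

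We call a covariance $\Sigma$ *admissible* if $J=\Sigma^{-1}-I$ is positive semidefinite with positive diagonal. These are exactly the covariances produced by linear Gaussian measurements in which each of the sensor's targets appears. All soft decisions below are admissible. This assumption replaces the assumption $\Sigma_i^{-1}\succ\operatorname{diag}(n_j-1)$ of [1], which itself depends on the topology.

As in [1], $\delta(X)$ is the diagonal part of a matrix $X$. Let $\Sigma$ be admissible with index set $V$. For nonempty $W\subseteq V$, let $\Sigma[W]$ be the covariance of the marginal on $W$, and put

$$X_W=\Sigma[W]^{-1}-I.$$

This is the information that the sensor has about the targets in $W$ alone. The Schur complement formula gives

$$x^{\mathsf T}X_Wx=\min_{y\in\mathbb R^{V\setminus W}}\left\{\binom xy^{\mathsf T}J\binom xy+|y|^2\right\}. \tag{2}$$

Hence $X_W$ is positive semidefinite with positive diagonal, and $X_V=J$. When convenient, we pad $X_W$ with zeros to the index set $V$, and we set $X_\emptyset=0$.

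Write the message from $f_i$ to $x_j$, divided by the prior of $x_j$, as a multiple of $\exp(-a_{ij}x_j^2/2+h_{ij}x_j)$. The message variance of [1] is then $1/(1+a_{ij})$, and the message mean is $h_{ij}/(1+a_{ij})$. Summing over the other sensors that see $x_j$, define

$$b_{ij}=\sum_{l\ne i}a_{lj},\qquad g_{ij}=\sum_{l\ne i}h_{lj}.$$

Let $B_i=\operatorname{diag}(b_{ij})_{j\in V_i}$ and $S_i=(\Sigma_i^{-1}+B_i)^{-1}$. The synchronous update [1, Eq. (2)] becomes

$$a_{ij}^{+}=\frac1{(S_i)_{jj}}-1-b_{ij},\qquad h_{ij}^{+}=\frac{\big[S_i(\Sigma_i^{-1}\mu_i+g_i)\big]_j}{(S_i)_{jj}}-g_{ij}. \tag{3}$$

We allow any initial $a\ge0$ and any initial $h$. The fused precision of $x_j$ is $P_j=1+\sum_ia_{ij}$, and its fused mean is $\sum_ih_{ij}/P_j$.

The convergence of the variances is known in closely related settings [1, 2, 6]. We recall the usual argument because our assumptions differ slightly. The map $\mathcal F:a\mapsto a^+$ satisfies

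$$\mathcal F(a)_{ij}=\min\Big\{x^{\mathsf T}J_ix+\sum_{t\in V_i\setminus\{j\}}(1+b_{it})x_t^2\ :\ x_j=1\Big\}.$$

It is therefore continuous, increasing, and concave, with $0<\mathcal F(0)_{ij}\le\mathcal F(a)_{ij}\le(J_i)_{jj}$. The iterates from $0$ increase to a fixed point $\underline a>0$. The iterates from the vector $((J_i)_{jj})$ decrease to a fixed point $\overline a\ge\underline a$. After one step, every other orbit lies between these two. Let $\tau=\min\underline a_{ij}/\overline a_{ij}$. If $\tau<1$, then

$$\underline a\ge\mathcal F(\tau\overline a)\ge\tau\overline a+(1-\tau)\mathcal F(0)>\tau\overline a$$

in every coordinate, a contradiction. Thus all orbits converge to one positive fixed point.

From now on, $a$, $b$, $S_i$, and $P_j$ take their fixed-point values. In particular, $(S_i)_{jj}=1/P_j$, and $b_{ij}>0$ exactly when $x_j$ is shared.

Fix a sensor and drop its index. Expansion in principal minors gives

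$$\det(I+B\Sigma)=\sum_{W\subseteq V}\det\Sigma[W]\prod_{j\in W}b_j, \tag{4}$$

where the empty set contributes $1$. Let $\mathcal W$ be a random subset of $V$ with probabilities proportional to the terms of this sum. It is a determinantal point process, and it contains only shared targets.

**Theorem 1** *At the variance fixed point of any network of admissible soft decisions, the matrix $Y=\mathbb E[X_{\mathcal W}]$ of each sensor satisfies*

$$Y_{jj}=\frac{a_jb_j}{P_j},\qquad Y_{jt}=-b_jb_tS_{jt}\quad(j\ne t). \tag{5}$$

*Furthermore, $\Pr(j\in\mathcal W)=b_j/P_j$.*

*Proof.* Differentiating the logarithm of (4) with respect to $\Sigma$ gives, with zero padding,

$$\mathbb E\big[\Sigma[\mathcal W]^{-1}\big]=(I+B\Sigma)^{-1}B=B-BSB.$$

For scalar $B$, this is the expectation formula of Mutný, Dereziński, and Krause [9, Theorem 1]. Applying $b_j\,\partial/\partial b_j$ to the logarithm of (4) gives $\Pr(j\in\mathcal W)=b_jS_{jj}=b_j/P_j$. Therefore

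$$Y=B-BSB-\operatorname{diag}(b_j/P_j).$$

The off-diagonal entries are as stated, and $Y_{jj}=b_j(P_j-b_j-1)/P_j=a_jb_j/P_j$. ∎

For a shared target, Theorem 1 says that $a_j=\mathbb E[(X_{\mathcal W})_{jj}\mid j\in\mathcal W]$. Whatever the rest of the network looks like, $Y$ lies in the convex hull of the finitely many matrices $X_W$. The sensor knows these matrices in advance.

## 3. CONVERGENCE OF MESSAGE MEANS ON EVERY TOPOLOGY

By (3), the vector $h$ obeys $h^{(k+1)}=T_kh^{(k)}+c_k$, where $c_k$ converges and $T_k$ converges to the matrix $T$ given by

$$(Th)_{ij}=P_j\sum_{t\in V_i\setminus\{j\}}(S_i)_{jt}\,g_{it}. \tag{6}$$

Up to a diagonal change of variables, this is the iteration matrix of the message means in [1].

For a symmetric matrix $X$ with positive diagonal, let $K(X)=I-\delta(X)^{-1}X$ be its *Jacobi matrix*. It is self-adjoint for the inner product defined by $\delta(X)$. Hence its eigenvalues are real, and

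$$\rho(K(X))\le\kappa\quad\Longleftrightarrow\quad\pm\big(X-\delta(X)\big)\preceq\kappa\,\delta(X). \tag{7}$$

We define the *gain* of a soft decision by

$$\gamma(\Sigma)=\max_{\emptyset\ne W\subseteq V}\rho\big(K(X_W)\big).$$

A *library* $\mathcal L$ is a nonempty set of admissible covariances, possibly of different sizes. A finite network is *built from* $\mathcal L$ if every $\Sigma_i$ belongs to $\mathcal L$. Members may be repeated, and the coordinates of each sensor may be assigned to distinct targets in any way.

**Theorem 2** *Let $\mathcal L$ be a library, and let $\Gamma=\sup_{\Sigma\in\mathcal L}\gamma(\Sigma)$.*

*i. Every network built from $\mathcal L$ has $\rho(T)\le\max_i\gamma(\Sigma_i)$, with strict inequality unless this maximum is zero. The supremum of $\rho(T)$ over these networks equals $\Gamma$.*

*ii. If $\Gamma\le1$, then on every such network the messages converge and the fused means converge to the true means. This holds for all $\mu_i$ and all allowed initial messages.*

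*iii. If $\Gamma>1$, there is a network made of copies of one member of $\mathcal L$ on which, for any $\mu_i$, some allowed initial messages make the fused means unbounded.*

The upper bound is a small-gain argument in the sense of Zames [10]. Theorem 1 supplies the norm in which it is tight.

*Proof.* **Factoring $T$.** A message to an unshared target enters no $g_{it}$, so its column in $T$ is zero. We may therefore delete these messages without changing the nonzero eigenvalues. If none remain, then $T=0$.

On the remaining messages, put $u_{ij}=h_{ij}/a_{ij}$ and define

$$(Qu)_{ij}=\frac1{b_{ij}}\sum_{l\ne i}a_{lj}u_{lj},$$

so that $g_{ij}=b_{ij}(Qu)_{ij}$. Regard each $Y_i$ as a matrix on the shared targets of $f_i$. By (5),

$$\frac{P_j(S_i)_{jt}\,b_{it}}{a_{ij}}=-\frac{(Y_i)_{jt}}{(Y_i)_{jj}}\qquad(t\ne j).$$

In the variables $u$, the map (6) is thus

$$\Big(\bigoplus_iK(Y_i)\Big)\,Q. \tag{8}$$

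**The upper bound.** We use the norm

$$\|u\|^2=\sum_{i,j}(Y_i)_{jj}|u_{ij}|^2=\sum_j\frac1{P_j}\sum_ia_{ij}b_{ij}|u_{ij}|^2.$$

Each entry of $Qu$ is a weighted average. At each shared target, Jensen's inequality gives

$$\sum_ia_{ij}b_{ij}|(Qu)_{ij}|^2\le\sum_ia_{ij}\sum_{l\ne i}a_{lj}|u_{lj}|^2=\sum_la_{lj}b_{lj}|u_{lj}|^2.$$

Hence $\|Q\|\le1$.

Each block $K(Y_i)$ is self-adjoint in this norm, so its norm equals its spectral radius. Fix a sensor with gain $\gamma$. By (7),

$$\pm\big(X_W-\delta(X_W)\big)\preceq\gamma\,\delta(X_W)$$

for every $W$. When $W$ is a singleton, the left side is zero, so we may replace the right side by zero. Averaging over $\mathcal W$ yields

$$\pm\big(Y-\delta(Y)\big)\preceq\gamma\,\big(\delta(Y)-D\big),$$

where $D$ is diagonal with $D_{jj}=\Pr(\mathcal W=\{j\})\,(X_{\{j\}})_{jj}$. These entries are positive at all shared targets. Thus $\rho(K(Y))\le\gamma$, strictly if $\gamma>0$. Together with (8), this proves the inequality in (i).

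**The lower bound.** Fix $\Sigma\in\mathcal L$ and a set $W$ that attains $\gamma(\Sigma)$. Take $N\ge2$ copies of the sensor. Let all copies share the targets in $W$, and give each copy private targets for its other coordinates.

The variance fixed point is unique, so it is the same for all copies. Thus $b_j=(N-1)a_j$ for $j\in W$, and $b_j=0$ otherwise. Theorem 1 gives $\mathcal W\subseteq W$ and

$$\Pr(j\notin\mathcal W)=\frac{1+a_j}{1+Na_j}\le\frac{1+1/a_j}{N}\qquad(j\in W). \tag{9}$$

We have $a_j\ge\mathcal F(0)_j=1/\Sigma_{jj}-1>0$, a bound independent of $N$. It follows that $\Pr(\mathcal W=W)\to1$ and $Y\to X_W$ as $N\to\infty$.

The matrix $Q$ fixes every vector $u$ that is the same for all copies. On these vectors, (8) acts as $K(Y)$. Therefore

$$\rho(T)\ge\rho(K(Y))\longrightarrow\rho(K(X_W))=\gamma(\Sigma),$$

which completes (i).

**Convergence.** If $\Gamma\le1$, then $\rho(T)<1$ by (i). The matrices $T_k$ are then eventually uniform contractions in a suitable norm, so $h^{(k)}$ converges.

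Exactness of the limit is known [2, 3], and can be checked as follows. Let $\bar x$ be the vector of limiting fused means. By (3),

$$(J_i+I+B_i)\,\bar x_{V_i}=\Sigma_i^{-1}\mu_i+g_i.$$

Sum the $j$th equation over the sensors that see $x_j$. Since $\sum_i(1+b_{ij})=1+(n_j-1)P_j$ and $\sum_ig_{ij}=(n_j-1)P_j\bar x_j$, we obtain (1). This proves (ii).

**Divergence.** If $\Gamma>1$, choose $\Sigma$ with $\gamma(\Sigma)>1$. For large $N$ in the network above, $K(Y)$ has a real eigenvector $u$ whose eigenvalue satisfies $|\lambda|>1$. Start two runs at the variance fixed point, with initial values of $h_{ij}$ that differ by $a_ju_j$ for all $i$ and all $j\in W$. After $k$ steps, their fused means at $x_j$ differ by $Na_ju_j\lambda^k/P_j$. At least one run is therefore unbounded, which proves (iii). ∎

Theorem 2 says that there is a unique largest library that converges on every topology, namely $\{\Sigma:\gamma(\Sigma)\le1\}$. In particular, if each of several sensor types converges on all networks of its own copies, then the types can be mixed freely.

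## 4. VERIFYING THE CONDITION

Let $Z(X)=2\delta(X)-X$, which is $X$ with its off-diagonal signs reversed. Since $X_W\succeq0$, equivalence (7) gives

$$\gamma(\Sigma)\le1\quad\Longleftrightarrow\quad Z(X_W)\succeq0\ \text{ for every nonempty }W\subseteq V. \tag{10}$$

Sets with one or two elements always pass this test. Consider the example network of [1], in which three sensors see $\{x_1,x_2\}$, $\{x_1,x_2,x_3\}$, and $\{x_2,x_3\}$. The first and third sensors pass automatically. The second passes exactly when $\det Z(J_2)\ge0$. In that case, the means converge on that network and on every other network built from these sensors.

At the other extreme, suppose that a sensor makes one scalar measurement involving $d$ targets. Then every $X_W$ has rank one, and $\gamma=d-1$ at every noise level.

Condition (10) contains scaled diagonal dominance. Suppose that $\sum_{t\ne j}|J_{jt}|w_t\le J_{jj}w_j$ for all $j$ and some $w>0$. These inequalities survive both the addition of a nonnegative diagonal matrix and Gaussian elimination. They therefore hold for each $X_W$, which gives $\gamma\le1$. The next test does not take absolute values of the couplings.

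**Theorem 3** *Let $\Sigma$ be admissible with $\rho(K(J))\le r<1$. Then*

$$\rho(K(J))\le\gamma(\Sigma)\le\frac r{1-r}.$$

*For each $r\in(0,1)$, the supremum of $\gamma$ over all such $\Sigma$, of all sizes, equals $r/(1-r)$. Hence the condition $\rho(K(J_i))\le1/2$ at every sensor guarantees convergence on every topology, and $1/2$ cannot be increased.*

*Proof.* The first inequality is the case $W=V$. Let $\Delta=\delta(J)$, so that $(1-r)\Delta\preceq J\preceq(1+r)\Delta$. By (2),

$$(1-r)\Delta[W]\preceq X_W\preceq(1+r)\Delta[W],\qquad\frac1{(J^{-1})_{jj}}\le(X_W)_{jj}\le\Delta_{jj}.$$

The matrix $\hat J=\Delta^{-1/2}J\Delta^{-1/2}$ has unit diagonal and spectrum in $[1-r,1+r]$. On this interval $t(2-t)\ge1-r^2$, so

$$\hat J^{-1}\preceq\frac{2I-\hat J}{1-r^2}.$$

Comparing diagonals gives $(X_W)_{jj}\ge(1-r^2)\Delta_{jj}$. Consequently,

$$(1-r)\,\delta(X_W)\preceq X_W\preceq\frac1{1-r}\,\delta(X_W),$$

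and (7) gives the upper bound.

For sharpness, let $U=\mathbf 1\mathbf 1^{\mathsf T}/k$ be of order $k$, let $\theta=rk/(k+1)$, and take $s\ge1$. Set

$$J=s\begin{pmatrix}I+\theta(U-I/k)&\theta(I-U)\\ \theta(I-U)&I\end{pmatrix}. \tag{11}$$

Then $\delta(J)=sI$. The matrix $\left(\begin{smallmatrix}U&I-U\\I-U&0\end{smallmatrix}\right)$ has norm $1$, so $\rho(K(J))\le\theta(1+1/k)=r$. If $W$ consists of the first $k$ coordinates, then

$$\frac{X_W}s=I+\theta(U-I/k)-\frac{s\,\theta^2}{s+1}(I-U).$$

This matrix has constant diagonal, which tends to $1-r^2$ as $k,s\to\infty$. Its eigenvalue on $\mathbf 1$ tends to $1+r$. Thus $K(X_W)$ has an eigenvalue tending to

$$1-\frac{1+r}{1-r^2}=-\frac r{1-r}.$$

The last assertion now follows from Theorem 2. ∎

Theorem 3 reaches well beyond diagonal dominance. Let $C$ be a symmetric conference matrix of order $d$. It has zero diagonal, off-diagonal entries $\pm1$, and $C^2=(d-1)I$, and it exists whenever $d-1$ is a prime congruent to $1$ modulo $4$. The sensor with

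$$J=I+\frac{C}{2\sqrt{d-1}}$$

has $\rho(K(J))=1/2$, so its copies converge on every topology. Yet the entrywise absolute value of $K(J)$ has spectral radius $\sqrt{d-1}/2$. Scaled diagonal dominance and walk-summability require this quantity to be at most $1$.

For $r>1/2$, example (11) shows that the marginals matter, since $J$ passes the test in (10) while $X_W$ fails it for large $k$ and $s$. This divergence also occurs under the assumption of [1]. Indeed, in (11) all marginal information matrices have eigenvalues in $[(1-r)s,(1+r)s]$, and $a_j\ge1-r$. By (9), $(Y-X_W)/s\to0$ as $N\to\infty$, uniformly in $s\ge1$. We may therefore fix $k$, then $N$, and finally take $s$ so large that both $\rho(T)>1$ and $\Sigma^{-1}\succ(N-1)I$.

For a sensor of $d$ targets, (10) consists of $2^d-1$ semidefiniteness tests. Unless P = NP, no polynomial-time test can replace them. Our reduction follows the pattern of hardness proofs in robust stability [11].

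**Theorem 4** *Given an admissible $\Sigma$ with rational entries, deciding whether $\gamma(\Sigma)\le1$ is co-NP-complete.*

*Proof.* A set $W$ that violates (10) is a certificate that can be checked in polynomial time. For hardness, we use the NP-complete problem PARTITION [12]: given positive integers $w_1,\dots,w_n$, decide whether $\sigma\cdot w=0$ for some $\sigma\in\{\pm1\}^n$.

**Construction.** Put $\varepsilon=1/(2+4|w|^2)$. Define a symmetric matrix $H$ on the coordinates $v_0,\dots,v_n$ by

$$v^{\mathsf T}Hv=\sum_{t=1}^n\Big[(v_t+v_0)^2+\tfrac12(v_t-v_0)^2\Big]+\Big(\sum_{t=1}^nw_tv_t\Big)^2-\varepsilon v_0^2.$$

Complete each $v_t$, $0\le t\le n$, to a triple with two auxiliary coordinates. We call these $3(n+1)$ coordinates the *core*. Add $n$ further coordinates $z_1,\dots,z_n$, called *switches*.

Let $G$ be the matrix on the core obtained by padding $Z(H)$ with zeros and adding $L(I+\mathbf 1\mathbf 1^{\mathsf T})$ on each triple. Let $F$ be the matrix with columns $c_t=e_{v_t}+e_{v_0}$, $1\le t\le n$. Choose an integer $L>\|Z(H)\|+\|F\|^2$ of polynomial length. Then

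$$J_0=\begin{pmatrix}G&F\\F^{\mathsf T}&I\end{pmatrix}\succ0.$$

Let $\Lambda$ be diagonal, equal to $1$ on the switches and to a small rational $\eta>0$ on the core. We fix $\eta$ below. Our instance is $\Sigma=(I+\Lambda J_0\Lambda)^{-1}$.

**Sets containing the core.** Suppose that $W$ consists of the core and a set $A$ of switches. Then $X_W=\Lambda[W]X^A\Lambda[W]$, where

$$X^A=\begin{pmatrix}G-\frac12\sum_{t\notin A}c_tc_t^{\mathsf T}&F_A\\F_A^{\mathsf T}&I\end{pmatrix}$$

and $F_A$ has the columns $c_t$, $t\in A$. The map $Z$ is a linear involution that commutes with diagonal congruences. It sends $c_tc_t^{\mathsf T}$ to the matrix of the form $(v_t-v_0)^2$. On a triple, it sends $I+\mathbf 1\mathbf 1^{\mathsf T}$ to the Laplacian of a triangle. The quadratic form of $Z(X^A)$ is therefore

$$\Phi_A(v)+L\,\Psi+\sum_{t\in A}(z_t-v_t-v_0)^2. \tag{12}$$

Here $\Psi$ is the sum of the squared differences within the triples, and

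$$\Phi_A(v)=\tfrac12\sum_{t\in A}(v_t-v_0)^2+\sum_{t\notin A}(v_t+v_0)^2+\Big(\sum_{t=1}^nw_tv_t\Big)^2-\varepsilon v_0^2.$$

Let $\sigma_t=1$ for $t\in A$ and $\sigma_t=-1$ otherwise. If $\sigma\cdot w=0$, take $v_0=1$ and $v_t=\sigma_t$, and choose the other coordinates so that the last two terms of (12) vanish. The value is $-\varepsilon$. Thus the existence of a partition implies $\gamma(\Sigma)>1$.

Suppose instead that no partition exists, so that $|\sigma\cdot w|\ge1$ for every $A$. With $\xi_t=v_t-\sigma_tv_0$, the Cauchy–Schwarz inequality gives

$$\Phi_A(v)+\varepsilon v_0^2\ \ge\ \tfrac12|\xi|^2+(v_0\,\sigma\cdot w+w\cdot\xi)^2\ \ge\ \frac{v_0^2(\sigma\cdot w)^2}{1+2|w|^2}\ \ge\ 2\varepsilon v_0^2.$$

Hence $\Phi_A$ is positive when $v_0\ne0$. When $v_0=0$, it is at least $|v|^2/2$. By (12), $Z(X^A)\succ0$ for every $A$.

**All other sets.** Let $d=4n+3$ and $q=2/\varepsilon$, and let $M\ge\|J_0\|$ be an integer of polynomial length. Put

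$$\beta=(2qM)^{-d},\qquad\eta=\frac\beta{2M}.$$

These numbers have polynomial length. We have $0\preceq X^A\preceq MI$, so $Z(X^A)\preceq2MI$. The matrix $qZ(X^A)$ has integer entries and order at most $d$. If no partition exists, its determinant is at least $1$, and hence $Z(X^A)\succeq\beta I$.

Now let $W$ retain the switches $A$ and omit a nonempty set $R$ of core coordinates. Marginalizing first the other switches and then $R$ gives

$$X_W=\Lambda[W]\big(X^A[W]-E\big)\Lambda[W],\qquad E=\eta^2X^A_{W,R}\big(I+\eta^2X^A[R]\big)^{-1}X^A_{R,W}.$$

Since $0\preceq E\preceq\eta^2M^2I$, we have $Z(E)\preceq2\delta(E)\preceq2\eta^2M^2I\preceq\beta I$. Therefore $Z(X_W)\succeq0$. By (10), $\gamma(\Sigma)\le1$ if and only if no partition exists. ∎

## 5. CONCLUSION

For synchronous belief propagation with scalar targets, independent standard normal priors, and admissible Gaussian soft decisions, convergence on every topology is a property of each sensor separately. It holds exactly when every marginal of the soft decision has an information matrix that is at most twice its diagonal part. The worst-case spectral radius over all topologies is the supremum of the gains, and copies of a single sensor type approach each gain. The exact test is co-NP-complete, while the bound $\rho(K(J))\le1/2$ is an efficient sufficient test with the best possible constant.

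Our lower bound uses targets that are seen by arbitrarily many sensors. If that number is capped, the upper bound still holds, but we have not determined the exact worst case. Vector targets and correlated priors are also outside the present analysis.

## 6. REFERENCES

[1] E. C. Liu and J. M. F. Moura, "Fusion in sensor networks: convergence study," in *Proc. IEEE ICASSP*, 2004.

[2] P. Rusmevichientong and B. Van Roy, "An analysis of belief propagation on the turbo decoding graph with Gaussian densities," *IEEE Trans. Inform. Theory*, vol. 47, no. 2, pp. 745–765, 2001.

[3] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, pp. 2173–2200, 2001.

[4] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, pp. 2031–2064, 2006.

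[5] C. C. Moallemi and B. Van Roy, "Convergence of the min-sum algorithm for convex optimization," arXiv:0705.4253, 2007.

[6] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," *J. Mach. Learn. Res.*, vol. 18, 2018; arXiv:1611.02010.

[7] J. Du, S. Kar, and J. M. F. Moura, "Distributed convergence verification for Gaussian belief propagation," arXiv:1711.09888, 2017.

[8] B. Li and Y.-C. Wu, "Convergence analysis of Gaussian belief propagation under high-order factorization and asynchronous scheduling," *IEEE Trans. Signal Processing*, vol. 67, no. 11, 2019.

[9] M. Mutný, M. Dereziński, and A. Krause, "Convergence analysis of block coordinate algorithms with determinantal sampling," in *Proc. AISTATS*, 2020; arXiv:1910.11561.

[10] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Automatic Control*, vol. 11, no. 2, pp. 228–238, 1966.

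[11] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis," *Math. Control Signals Systems*, vol. 6, pp. 99–105, 1993.

[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. New York: Plenum, 1972, pp. 85–103.
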